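# On the Soundness of Learning Causal Models from Relational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

RCD-Light learns the structure of a relational causal model (RCM) from conditional independence queries. We give a short, self-contained proof of Lee and Honavar's theorem that it is sound. The proof uses one forest of items, built from the schema alone, to whose ground graph every path of relational variables lifts. This forest replaces both the skeleton constructions and the calculus of relational paths in the original analysis. It also gives a short proof of the accompanying claim that the output is maximally oriented.

## Introduction

Constraint-based methods recover causal structure from conditional independence (CI) relations (Pearl 2000; Spirtes, Glymour, and Scheines 2000). Maier et al. (2010) carried these methods over to data about interacting entities. Maier et al. (2013) then proposed the RCD algorithm, which reasons with abstract ground graphs (Maier, Marazopoulou, and Jensen 2013). Lee and Honavar (2015) found that these graphs can miss independence relations. In *On Learning Causal Models from Relational Data* (2016a), hereafter LH, they introduced RCD-Light (RCDℓ) and proved it sound. Later work treats a different semantics and imperfect tests (Lee and Honavar 2016b; 2019). We know of no simpler proof of LH's theorem in the literature.

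The difficulty is that the algorithm works with relational variables, whereas CI is defined through all ground graphs. LH connect the two with a pair of faithfulness lemmas, which invoke and then modify a skeleton construction of Maier (2014, Lemma 4.4.1). They change the perspective of an unshielded triple by a separate calculation with pivots, supported by a list of unproved identities. Their proof of soundness also includes an argument for maximal orientation.

In a tree, one item is reached from another along exactly one relational path. Distinct relational variables therefore never overlap, and a change of perspective is a change of root. We use this observation to obtain: (i) a single lifting lemma that replaces the constructions and calculations above; (ii) a proof of LH's Theorem 1, in full generality, from the definitions alone (Lemmas 1–4); and (iii) a short proof of maximal orientation. Only (iii) uses an outside result, the propositional theorem of Meek (1995) that LH also use.

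## Preliminaries

The setting is that of LH. A *schema* has finitely many entity classes and relationship classes, together called *item classes*. Each relationship class has two or more distinct participating entity classes, each with cardinality one or many. Each of the finitely many *attribute classes* $X$ belongs to one item class $I_X$.

Two item classes are *incident* if one participates in the other. For incident $I$ and $J$, we say that $J$ is *single at* $I$ if $I$ is a relationship class, or if $I$ participates in $J$ with cardinality one. A *skeleton* is a finite graph of items whose edges join items of incident classes, subject to two conditions. An item of class $I$ has at most one $J$-neighbor when $J$ is single at $I$. A relationship item has a neighbor in each participating class.

A *relational path* $P$ is a nonempty sequence of item classes in which consecutive terms are incident and there is no segment $[J,I,J]$ with $J$ single at $I$ (Maier, Marazopoulou, and Jensen 2013, Definition 4.3). Its *perspective* is $P_1$, it has $|P|-1$ *hops*, and its reverse is $\tilde P$. For an item $b$ of class $P_1$, the *terminal set* $P|_b$ is defined by *bridge burning*: $P^{1:1}|_b=\{b\}$, and $P^{1:m}|_b$ consists of the $P_m$-neighbors of items in $P^{1:m-1}|_b$ that lie in no $P^{1:n}|_b$ with $n<m$.

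A *relational variable* $P.X$ pairs a path ending in $I_X$ with $X$. We put $(P.X)|_b=\{i.X: i\in P|_b\}$, extend this to sets of variables by union, and abbreviate $[I_X].X$ to $V_X$. A *dependency* $P.X\to V_Y$ joins two distinct variables of perspective $I_Y$. Its *reverse* is $\tilde P.Y\to V_X$.

An RCM $\mathcal M$ is a schema with a finite set $\mathbf D$ of dependencies. We write $\mathrm{Pa}(V)=\{U:U\to V\in\mathbf D\}$, and $\mathbf D^\pm$ for the dependencies together with their reverses. The *class dependency graph* $\mathcal G_\pi$ has an edge $X\to Y$ whenever some $P.X\to V_Y$ is in $\mathbf D$, and it is required to be acyclic. **We fix a topological order $<$ of $\mathcal G_\pi$.**

The *ground graph* of a skeleton has an edge $i.X\to j.Y$ whenever $i\in P|_j$ for some $P.X\to V_Y\in\mathbf D$. Thus the parents of $j.Y$ are exactly $\mathrm{Pa}(V_Y)|_j$.

## Conditional Independence of an RCM

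Let $U$ and $V$ be distinct variables and $\mathbf S$ a set containing neither, all of one perspective. The oracle for $\mathcal M$ reports $U\perp V\mid\mathbf S$ exactly when $\mathbf S|_b$ *d*-separates $U|_b$ from $V|_b$ in the ground graph, for every skeleton and every item $b$ of that perspective. Terminal sets can overlap. As for probabilistic independence, a path with a conditioned endpoint counts as blocked.

For paths $Q$ and $P$, a *pivot* is an $m\ge1$ such that the first $m$ terms of $\tilde Q$ and $P$ agree. The set $Q\bowtie P$, also written $\mathsf{extend}(Q,P)$, consists of those concatenations $Q^{1:|Q|-m}+P^{m:|P|}$, with $m$ a pivot, that are relational paths. The *unrolled graph* $\mathcal G_{\mathcal M}$ has the relational variables as vertices. It has an edge $R.Z\to Q.Y$ whenever $R\in Q\bowtie P$ for some $P.Z\to V_Y\in\mathbf D$.

In all these graphs, edges point from smaller to larger attribute classes. A two-edge path with classes $\langle X,Y,Z\rangle$ is therefore a collider exactly when $X<Y$ and $Z<Y$, and we call the class triple a *collider* or *non-collider* accordingly. An *unshielded triple* is a two-edge path with distinct, non-adjacent ends.

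### A Universal Forest

Start with one item of each item class. Keep attaching new items so that every item of class $I$ has, for each incident class $J$, **one** $J$-neighbor if $J$ is single at $I$ and **three** otherwise. The result is a forest $F$, possibly infinite. The construction is modeled on the universal cover of a graph.

For items $i,j$ in the same tree, let $\tau(i,j)$ be the sequence of classes on the unique route from $i$ to $j$. It is a relational path with reverse $\tau(j,i)$. In a tree, bridge burning forbids only stepping back, so induction on $|P|$ gives

$$P|_b=\{i:\tau(b,i)=P\}.\tag{1}$$

Define the ground graph $\mathcal G_F$ of $F$ as for a skeleton. By (1),

$$j.Y\text{ and }k.Z\text{ are adjacent in }\mathcal G_F\iff \tau(j,k).Z\to V_Y\in\mathbf D^\pm.\tag{2}$$

Given an item $b$, the *$b$-label* of a vertex $j.Y$, with $j$ in the tree of $b$, is the variable $\tau(b,j).Y$. The next lemma is a uniform counterpart of Maier's construction, which builds a separate skeleton for each edge.

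**Lemma 1 (Lifting).** *Let $b$ be an item of $F$ of class $B$. Every variable of perspective $B$ is a $b$-label. If $v$ has $b$-label $U$, then the $b$-labels of the neighbors of $v$ in $\mathcal G_F$ are exactly the neighbors of $U$ in $\mathcal G_{\mathcal M}$.*

*Proof.* Let $j$ be in the tree of $b$, and let $P$ be a path starting at the class of $j$. We claim that

$$\tau(b,j)\bowtie P=\{\tau(b,k):\tau(j,k)=P\}.\tag{3}$$

Suppose $\tau(j,k)=P$. The routes from $j$ to $b$ and from $j$ to $k$ share their first $m\geq1$ items and are disjoint afterwards. So $\tau(b,k)$ belongs to the left side, with pivot $m$.

Conversely, let $R$ belong to the left side, with pivot $m$. Start at the $m$th item on the route from $j$ to $b$, and follow the remaining terms of $P$, always moving away from both $j$ and $b$. The routes from $j$ and from $b$ to the current item then spell prefixes of $P$ and of $R$. At a step from class $I$ to class $J$, the only forbidden neighbors are the predecessors on these two routes. If $J$ is not single at $I$, one of the three $J$-neighbors is available. If $J$ is single at $I$, neither predecessor has class $J$, since neither $P$ nor $R$ contains $[J,I,J]$, so the unique $J$-neighbor is available. The walk ends at an item $k$ with $\tau(j,k)=P$ and $\tau(b,k)=R$, proving (3).

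Since $[B]\bowtie P=\{P\}$, the case $j=b$ gives the first assertion. For $Q$ and $R$ of perspective $B$, it now follows that $R\in Q\bowtie P$ and $Q\in R\bowtie\tilde P$ are equivalent: each says that some $j,k$ satisfy $\tau(b,j)=Q$, $\tau(b,k)=R$, and $\tau(j,k)=P$. Hence the neighbors of $Q.Y$ in $\mathcal G_{\mathcal M}$ are

$$\{R.Z: R\in Q\bowtie P\text{ for some }P.Z\to V_Y\in\mathbf D^\pm\}.\tag{4}$$

For $Q=\tau(b,j)$, (2) and (3) identify this set with the labels of the neighbors of $j.Y$. ∎

By (4), the adjacencies of $\mathcal G_{\mathcal M}$ depend only on $\mathbf D^\pm$. In particular, $W$ is adjacent to $V_X$ exactly when $W\to V_X\in\mathbf D^\pm$.

### Separating Sets

Part (a) below is the local Markov property, stated by LH in their Proposition 1. Part (b) supplies the required cases of adjacency- and orientation-faithfulness (Ramsey, Zhang, and Spirtes 2006), whose relevance to RCMs was recognized by Lee and Honavar (2015).

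**Lemma 2 (Separating Sets).** *Let $W=R.Z\ne V_X$ have perspective $I_X$.*

*(a) If $Z\le X$ and $W\notin\mathrm{Pa}(V_X)$, then $V_X\perp W\mid\mathrm{Pa}(V_X)$.*

*(b) If $V_X\perp W\mid\mathbf S$, then $V_X$ and $W$ are non-adjacent in $\mathcal G_{\mathcal M}$, and a common neighbor $Q.Y$ lies in $\mathbf S$ if and only if $\langle X,Y,Z\rangle$ is a non-collider.*

*Proof.* (a) Take any skeleton and any item $b$ of class $I_X$. The conditioned vertices are the parents of $b.X$. The set $W|_b$ excludes $b.X$, by $W\neq V_X$ and bridge burning. It excludes the descendants of $b.X$ because $Z\le X$. A path from $b.X$ to $W|_b$ that starts through a parent is blocked there. One that starts through a child must have a first collider. That collider is a descendant of $b.X$, so neither it nor any of its descendants is conditioned, and it blocks the path.

(b) Take $b$ of class $I_X$ in $F$. Lemma 1 lifts any path of one or two edges from $V_X$ to $W$ to a path in $\mathcal G_F$ that starts at $b.X$ and has the given variables as $b$-labels. Keep the routes in $F$ from $b$ to the items of this path, and add the participants of their relationship items. This finite subtree is a skeleton, and (1) holds in it with the same $\tau$.

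Its ground graph therefore contains the lifted path, which ends in $W|_b$. By (1), a vertex is conditioned exactly when its label is in $\mathbf S$. The path must thus be blocked although its ends are unconditioned. This is impossible for one edge. For two edges, the middle vertex must be a conditioned non-collider or an unconditioned collider. ∎

## Learning an RCM

RCDℓ receives the schema, the oracle, a bound $h$ on the hops of the true dependencies, and a possibly empty set $\mathcal K$ of known edges of $\mathcal G_\pi$. It maintains candidate dependencies $\hat{\mathbf D}$, recorded *arrows* between attribute classes, and a set $\mathcal N$ of class triples, each identified with its reversal. Put $\mathrm{Cand}(V)=\{U:U\to V\in\hat{\mathbf D}\}$.

When a candidate joins classes $B$ and $C$ and this pair is unoriented, the *orientation rules* record $B\to C$ in four situations:

- **R1.** $\langle A,B,C\rangle\in\mathcal N$ and $A\to B$.
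- **R2.** $B\to A\to C$.
- **R3.** $\langle A,B,A'\rangle\in\mathcal N$ and $A\to C\leftarrow A'$.
- **R4.** $\langle A,B,C\rangle\in\mathcal N$ and $A\to A'\to C$.

Meek's forms of R3 and R4, stated later, have further side conditions. Our proofs hold with or without them.

**Algorithm RCDℓ** (line numbers refer to LH's Algorithm 1).

1. *(Lines 1–8.)* Let $\hat{\mathbf D}$ contain all dependencies of at most $h$ hops. In round $d=0,1,\dots$, go through the remaining candidates. Delete $U\to V$ and its reverse if $U\perp V\mid\mathbf S$ for some $d$-element set $\mathbf S\subseteq\mathrm{Cand}(V)\setminus\{U\}$. Stop after round $d$ if $|\mathrm{Cand}(V)|\le d$ for all $V$.
2. *(Lines 9–10.)* Record the arrows in $\mathcal K$, set $\mathcal N=\emptyset$, and close under the rules.
3. *(Lines 11–20.)* Process each unshielded triple of the form $\langle V_X,Q.Y,R.Z\rangle$ in the unrolled graph of $\hat{\mathbf D}$. Such triples are called *representative*.
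   - (a) Skip it if the arrows contain a nonempty directed path from $X$ to $Z$.
   - (b) Skip it if $X-Y$ and $Y-Z$ are both oriented, if $\langle X,Y,Z\rangle\in\mathcal N$, or if $Y\to X$ or $Y\to Z$ is recorded.
   - (c) Seek $\mathbf S\subseteq\mathrm{Cand}(V_X)$ with $V_X\perp R.Z\mid\mathbf S$. If there is none, record $X\to Z$. This arrow expresses ancestry and adds no dependency.
   - (d) If $\mathbf S$ is found and omits $Q.Y$, record $X\to Y$ and $Z\to Y$. If it contains $Q.Y$, record $Y\to X$ when $X=Z$, and add $\langle X,Y,Z\rangle$ to $\mathcal N$ when $X\ne Z$.
   - (e) Close under the rules.
4. *(Lines 21–22.)* Orient $\hat{\mathbf D}$ according to the arrows and return it.

### Phase I: Recovering the Undirected Dependencies

With Lemma 2 in hand, the usual argument for the PC algorithm applies (Spirtes, Glymour, and Scheines 2000).

**Lemma 3.** *Step 1 terminates with $\hat{\mathbf D}=\mathbf D^\pm$.*

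*Proof.* There are finitely many candidates, so the step terminates. They initially include $\mathbf D^\pm$, which is closed under reversal. By Lemma 2(b), no member of $\mathbf D^\pm$ is deleted.

Suppose another candidate survives. Its reverse survives too, and one of the two has the form $R.Z\to V_X$ with $Z\le X$. Then $\mathrm{Cand}(V_X)$ always contains $\mathrm{Pa}(V_X)$ and the further variable $R.Z$. So round $d=|\mathrm{Pa}(V_X)|$ is reached. By Lemma 2(a), that round deletes the candidate, a contradiction. ∎

By (4), Step 3 therefore runs through the representative triples of $\mathcal G_{\mathcal M}$, and there are finitely many of them.

### Phase II: Correctness of the Orientations

**Lemma 4.** *At all times, every recorded arrow $A\to B$ satisfies $A<B$, and every triple in $\mathcal N$ is a non-collider.*

*Proof.* The statement holds for $\mathcal K$, and we check that every update preserves it.

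In Step 3(c), $R.Z$ is neither $V_X$ nor a parent of it, and $\mathrm{Pa}(V_X)\subseteq\mathrm{Cand}(V_X)$. By Lemma 2(a), a separating set is found whenever $Z\le X$. So failure implies $X<Z$.

Step 3(d) is correct by Lemma 2(b), noting that a non-collider $\langle X,Y,X\rangle$ has $Y<X$.

R2 is transitivity. In R1, R3, and R4, the inequality $C<B$ would make $B$ larger than both ends of the triple in $\mathcal N$, which is a non-collider. Hence $B<C$. ∎

### Phase III: Completeness of the Recorded Constraints

Lemmas 1–4 suffice for soundness. The two lemmas of this subsection serve only for maximal orientation.

The first recovers LH's Lemma 5 by a change of root. Reading a ground triple from its first item is also the idea behind the canonical unshielded triples of Lee and Honavar (2016b).

**Lemma 5.** *The unshielded triples of $\mathcal G_{\mathcal M}$, the unshielded triples of $\mathcal G_F$, and the representative triples all yield the same set of class triples.*

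*Proof.* By Lemma 1, an unshielded triple of $\mathcal G_{\mathcal M}$ lifts to a path in $\mathcal G_F$. Its ends are distinct and non-adjacent because their labels are.

Given an unshielded triple $\langle i.X,j.Y,k.Z\rangle$ of $\mathcal G_F$, take $i$-labels. They form a path $\langle V_X,\tau(i,j).Y,\tau(i,k).Z\rangle$. Its ends are distinct because only $i.X$ has label $V_X$, and they are non-adjacent by (2) and (4). So it is a representative triple, and in particular an unshielded triple of $\mathcal G_{\mathcal M}$. ∎

Call these class triples *exposed*. Call $\langle X,Y,Z\rangle$ *settled* if $Y\to X$ or $Y\to Z$ is recorded. By (2) and the first assertion of Lemma 1:

$(\ast)$ A vertex of $\mathcal G_F$ of class $X$ has a neighbor in every class adjacent to $X$ in $\mathcal G_\pi$.

Part (c) below corresponds to LH's Lemma 6, whose case analysis we shorten by working in $\mathcal G_F$.

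**Lemma 6.** *Let $\langle X,Y,Z\rangle$ be exposed. At termination:*

*(a) if it is a collider, then $X\to Y$ and $Z\to Y$ are recorded;*

*(b) if it is a non-collider, then it is settled or belongs to $\mathcal N$;*

*(c) if it is a non-collider whose ends are equal or adjacent in $\mathcal G_\pi$, then it is settled.*

*Proof.* Reversing the triple if necessary, assume $Z\le X$. By Lemma 5, Step 3 meets a triple with these classes. By Lemma 4, Step 3(a) does not skip it, and Step 3(b) skips it only if (a) and (b) already hold. Otherwise, by Lemma 2, a separating set is found and Step 3(d) establishes (a) and (b). This also proves (c) for $X=Z$, since no triple in $\mathcal N$ has equal ends.

In the remaining case of (c), we have $Z<X$ and hence $Y<X$. Take an unshielded triple $\langle x,y,z\rangle$ of $\mathcal G_F$ with these classes. By $(\ast)$, $x$ has a neighbor $z'$ of class $Z$, and necessarily $z'\ne z$.

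- If $z'$ is not adjacent to $y$, then $\langle Y,X,Z\rangle$ is an exposed collider, so $Y\to X$ is recorded.
- If $z'$ is adjacent to $y$, then $\langle Z,Y,Z\rangle$ is exposed, since vertices of one class are never adjacent. So $Y-Z$ is oriented. If $Y\to Z$, we are done. If $Z\to Y$, then (b) and R1 give $Y\to X$. ∎

### RCDℓ Is Sound and Maximally Orienting

**Theorem 1 (Lee and Honavar 2016a, Theorem 1).** *Let every dependency of the RCM $\mathcal M$ have at most $h$ hops. When run with the CI oracle for $\mathcal M$, RCDℓ terminates and returns exactly the undirected dependencies of $\mathcal M$. Every dependency that it orients has its true direction.*

*Proof.* Lemma 3 gives the undirected dependencies. The remaining steps terminate because there are finitely many representative triples and possible arrows. By Lemma 4, each orientation agrees with $<$, and hence with $\mathbf D$. ∎

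For maximal orientation we use the following result about ordinary DAGs.

**Meek's theorem (1995, Theorem 4).** *Let $\hat H$ be obtained from a DAG $H$ by undirecting some edges, none of which lies in an unshielded collider. Suppose no undirected edge $B-C$ of $\hat H$ occurs in any of these configurations:*

- *M1: $A\to B$, with $A,C$ non-adjacent;*
- *M2: $B\to A\to C$;*
- *M3: $A-B-A'$ and $A\to C\leftarrow A'$, with $A,A'$ distinct and non-adjacent;*
- *M4: $A-B$ and $A\to A'\to C$, with $A,C$ non-adjacent and $A',B$ adjacent.*

*Then each direction of each undirected edge occurs in some DAG that contains the arrows of $\hat H$ and has the same adjacencies and unshielded colliders as $H$.*

**Theorem 2 (Maximal Orientation).** *Suppose RCDℓ leaves a dependency undirected. Each of its two directions occurs in an RCM that agrees with the output and whose unrolled graph has the same adjacencies and unshielded colliders as $\mathcal G_{\mathcal M}$.*

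*Proof.* Let $H=\mathcal G_\pi$, and obtain $\hat H$ by undirecting the edges with no recorded arrow. Every unshielded triple of $H$ is exposed: apply $(\ast)$ at a vertex of its middle class. By Lemma 6(a), $\hat H$ retains the unshielded colliders of $H$.

Closure under R2 excludes M2. In M1, M3, and M4, the indicated unshielded triple centered at $B$ has an undirected edge and is not settled. By Lemma 6(a) and (b) it belongs to $\mathcal N$, so the corresponding rule would have oriented $B-C$. Meek's theorem thus gives a DAG $H'$ with the desired direction.

Direct all dependencies according to $H'$. This preserves $\mathbf D^\pm$, and therefore the adjacencies of the unrolled graph. Exposed colliders remain colliders by Lemma 6(a). An exposed non-collider with equal or adjacent ends remains one by Lemma 6(c). Any other exposed non-collider remains one because $H'$ has no new unshielded collider. ∎

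RCDℓ consequently finds every orientation forced by acyclicity, background knowledge, and the collider status of the unshielded triples of relational variables. This is the property on which LH base their comparison with RCD.

## Summary and Discussion

The soundness of RCDℓ rests on two facts. The local Markov property supplies the independence relations that the algorithm needs, and one forest supplies the dependence relations. The only manipulation of pivots is identity (3). Overlapping terminal sets require no analysis, and neither shielded non-colliders nor Meek's completeness theorem enters the proof of Theorem 1.

Theorem 2, like LH's claim, is relative to the unrolled graph. It does not assert completeness for Markov equivalence, because skeletons with cycles can produce further unshielded triples, as LH's Example 1 shows. LH's running-time analysis is separate from their theorem, and we have not revisited it.
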